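# Trust, but Pull Again: Randomized Audits and the Price of Model Selection in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose RandAudit, a bandit strategy that measures the error of its reward model instead of bounding it in advance. After each pull, it repeats the same arm a random, heavy-tailed number of times with mean one. For every class of reward functions on a fixed arm set and every forecaster, it attains the decision-estimation regret bound tuned in hindsight to the error actually made. In particular, for any prior $P$ on a class with information ratio $\Gamma$, its regret is $O(\sqrt{\Gamma T(\ln(1/P(f))+\ln^2T)})$ on every function $f$ simultaneously. For nested classes with log-cardinalities $k_n$ and information ratios $\Gamma_n$, we determine which regret profiles $R_1\le R_2\le\cdots$ can be guaranteed. Up to logarithmic factors, they are exactly those with $R_mR_n\ge k_m\Gamma_nT$ for all $m\le n$. Earlier general methods need $k_n$ in place of $k_m$. Finally, for every class, we characterize the best regret at one favored function under a worst-case constraint.

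## 1 Introduction

In a *structured bandit*, an agent repeatedly pulls one of many arms and observes a noisy reward. The mean rewards form an unknown function in a known class, such as a linear or generalized linear model. The agent fits a model to the rewards and explores to protect herself against its errors. The right amount of exploration depends on the size of these errors, which the noise hides from her.

### 1.1 Classic exploration strategies

Upper confidence bound (UCB) algorithms replace the unknown error by a worst-case bound, which sets the width of their confidence intervals [Abbasi-Yadkori et al., 2012; Russo and Van Roy, 2013]. The estimation-to-decisions (E2D) algorithm uses the same bound to set its exploration parameter [Foster et al., 2021]. The resulting regret typically has the form $\sqrt{\Gamma kT}$. Here $k$ bounds the cumulative squared estimation error, and $\Gamma$ measures how costly information is to obtain. When the actual error is far below $k$, these algorithms explore too much.

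Thompson sampling (TS) uses a prior $P$ instead, and its regret scales with the square root of the prior's entropy [Russo and Van Roy, 2016]. This guarantee holds on average over the prior. On a particular function $f$, the regret of TS can be of order $\sqrt{T/P(f)}$ [Liu and Li, 2016].

### 1.2 Randomized widths and model selection

Vaswani et al. [2020] sought the strengths of both approaches. Their algorithm RandUCB draws a random width in each round, usually small and occasionally as large as theory requires. Its regret bound is inversely proportional to the probability of a large width, and their experiments give the largest width probability $10^{-7}$. This leaves open whether one can use a narrow width whenever it is adequate without weakening the guarantee when it is not.

This is a *model selection* problem [Foster et al., 2020], and the general solutions pay a polynomial price. Randomizing over nested widths gives regret $\tilde O(s\sqrt{dT})$ for an unknown sparsity $s$, compared with $\tilde O(\sqrt{sdT})$ when $s$ is known [Jin et al., 2024]. Corralling and regret balancing turn bounds $C_n\sqrt T$ for classes $\mathcal F_n$ into roughly $(\lambda+C_n^2/\lambda)\sqrt T$, for a parameter $\lambda$ [Agarwal et al., 2017; Pacchiano et al., 2020; Marinov and Zimmert, 2021]. With $C_n^2=k_n\Gamma_n$, they reach the regrets $R_n$ that satisfy
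$$R_1R_n\gtrsim k_n\Gamma_nT. \tag{1}$$

Marinov and Zimmert [2021] showed that (1) is tight for contextual bandits with adaptively chosen contexts. Without contexts, polynomial prices have been proved for particular families [Lattimore, 2015; Hadiji, 2019; Zhu and Nowak, 2022]. We know of no published result that determines the price for general classes.

## 2 Our Contribution

On a fixed arm set, we show that an unknown estimation error costs almost nothing, and we determine what an unknown $\Gamma$ costs.

In Section 3, we describe RandAudit. Like RandUCB, it is driven by a random scalar that is rarely large. Here the scalar is the number of times an arm is repeated, and the repeats reveal the cumulative error of any forecaster.

In Section 4, we match the best-tuned E2D bound up to a constant factor and an additive $O(\ln^2T)$ in the error (Theorem 1). This gives an entropy bound that holds for each function separately. We also obtain a UCB algorithm whose width follows the actual error (Theorem 2).

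In Section 5, we replace (1) by
$$R_mR_n\gtrsim k_m\Gamma_nT\qquad\text{for all } m\le n, \tag{2}$$
and prove that (2) is also necessary in the worst case over families (Theorem 5). The cost of guarding against a large class therefore depends on the size of the *smaller* class. When the smaller class is a single function, we find the optimal trade-off for every class (Theorem 6).

The results are statistical. The algorithms need not be computationally efficient for a general class, and we report no experiments.

## 3 The RandAudit Meta-Algorithm

The arm set $\mathcal A$ is finite, and no bound depends on its size. All functions map $\mathcal A$ to $[0,1]$. Pulling arm $a$ gives an independent reward in $[0,1]$ with mean $f^\star(a)$. The horizon $T\ge3$ is known.

Let $\Delta_f(a)=\max f-f(a)$. For a distribution $p$ on arms, $\mathbf E_p$ averages over $a\sim p$, and $\Delta_f(p)=\mathbf E_p\Delta_f$. The regret $R(T)$ is the expected sum of $\Delta_{f^\star}$ over the first $T$ pulls. The letter $C$ denotes absolute constants.

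RandAudit works in *steps*. In step $s$:

1. A *forecaster* outputs a function $h_s$.
2. An *exploration rule* chooses an arm $a_s$. The agent pulls it and gives the reward $Y_s$ to the forecaster.
3. The agent draws $N_s$ independently of everything so far and pulls $a_s$ another $N_s$ times. This *audit* may raise an *alarm*.

Let $I_s$ indicate an alarm in step $s$, and define
$$A_s=\sum_{r\le s}I_r,\qquad e_s=f^\star(a_s)-h_s(a_s),\qquad \mathcal E_s=\sum_{r\le s}e_r^2 .$$
Let $S\le T$ be the number of steps begun within $T$ pulls. The event $\{s\le S\}$ is determined before step $s$. In the analysis we let step $S$ finish, which can only increase the regret. The forecaster's actual error is $\mathrm{Est}=\mathbf E[\mathcal E_S]$. It depends on $f^\star$ and is unknown to the agent.

### 3.1 The sampling distribution

Set
$$J=\lceil\log_4T\rceil,\qquad \ell=\lceil8\ln(2T^2)\rceil,\qquad b=(J+1)\ell=O(\ln^2T).$$
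For $j=0,\dots,J$, the audit has *level* $j$ with probability $4^{-j}/b$. It then makes $N_s=4^j\ell$ pulls, and raises an alarm if their average differs from $h_s(a_s)$ by more than $2^{-j-1}$. With the remaining probability, $N_s=0$ and there is no alarm.

Since $\mathbf E N_s=1$ and $N_s$ is independent of $a_s$ and of $\{s\le S\}$,
$$R(T)\le2\,\mathbf E\sum_{s\le S}\Delta_{f^\star}(a_s). \tag{3}$$

The key property is that an alarm has probability proportional to the squared error.

**Lemma 1.** Let $\pi_s$ be the probability of an alarm given the past, $h_s$ and $a_s$. Then
$$e_s^2\le5b\pi_s+1/T\qquad\text{and}\qquad b\pi_s\le22e_s^2+2/T^2 .$$

*Proof.* Call a level-$j$ audit *accurate* if its average is within $2^{-j-2}$ of $f^\star(a_s)$. By Hoeffding's inequality, it is inaccurate with probability at most $2e^{-\ell/8}\le T^{-2}$.

If $|e_s|<2^{-J}$, then $e_s^2\le1/T$. Otherwise, let $j$ be the smallest level with $2^{-j}\le|e_s|$. Then $4^{-j}\ge e_s^2/4$, and an accurate level-$j$ audit raises an alarm. Hence $b\pi_s\ge(1-T^{-2})e_s^2/4\ge e_s^2/5$.

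Conversely, an accurate level-$j$ audit raises an alarm only if $4^{-j}<16e_s^2$. These levels have total probability at most $\frac43\cdot16e_s^2/b$. Inaccurate audits have total probability at most $\frac43T^{-2}/b$. ∎

Thus the observable count $bA_s$ tracks the hidden error $\mathcal E_s$. Lemmas 2–4 are proved in Appendix A.

**Lemma 2.** With probability at least $1-2/T$, for all $s\le S$,
$$\mathcal E_s\le11b(A_s+\ln T)\qquad\text{and}\qquad bA_s\le44\,\mathcal E_s+2b\ln T .$$

Giving each precision an equal budget is Levin's work-investment strategy [see Goldreich, 2014]. Repeated pulls of random arms have been used to estimate a parameter's norm in linear bandits [Cutkosky et al., 2022; Maiti et al., 2026]. Random replays at several scales detect changes in nonstationary bandits [Auer et al., 2019], and Dabney et al. [2021] explore with heavy-tailed action repeats. We use this device to measure the error of an arbitrary forecaster as it learns.

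### 3.2 Algorithmic decisions

**The forecaster.** Any forecaster may be used. Given a prior $P$ on countably many functions, a standard choice is exponential weights. It takes $h_s$ to be the average of the functions $g$ with weights proportional to $P(g)\exp(-\frac12\sum_{r<s}(g(a_r)-Y_r)^2)$.

**Lemma 3.** For this forecaster and each fixed $g$, however the arms are chosen,
$$\mathrm{Est}\le2\ln(1/P(g))+T\|g-f^\star\|_\infty^2 .$$
Moreover, with probability at least $1-1/T$,
$$\mathcal E_S\le4\ln(T/P(g))+3T\|g-f^\star\|_\infty^2 .$$

**The exploration rule.** We use the decision-estimation coefficient of Foster et al. [2021], with the reference function adjoined to the class as in Foster et al. [2023]. For $\gamma\ge0$,
$$\mathrm{dec}_\gamma(\mathcal F)=\sup_h\min_p\sup_{f\in\mathcal F\cup\{h\}}\left\{\Delta_f(p)-\gamma\,\mathbf E_p(f-h)^2\right\}. \tag{4}$$
It is nonnegative and continuous in $\gamma$. Let $p(\mathcal F,\gamma,h)$ be a minimizing distribution. A smaller $\gamma$ means more exploration.

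The *information ratio* $\Gamma(\mathcal F)$ is the smallest $\Gamma\ge1$ such that every finitely supported prior $\nu$ on $\mathcal F$ admits a distribution $p$ with
$$\left(\mathbf E_{f\sim\nu}\Delta_f(p)\right)^2\le\Gamma\;\mathbf E_{a\sim p}\mathrm{Var}_{f\sim\nu}f(a). \tag{5}$$

**Lemma 4.** $\mathrm{dec}_\gamma(\mathcal F)\le3\Gamma(\mathcal F)/\gamma$.

Any class of $d$-dimensional linear functions has $\Gamma\le d$ [Russo and Van Roy, 2016]. Composing it with a link function whose slope lies in $[1/\kappa,1]$ gives $\Gamma\le\kappa^2d$. Appendix A recalls the proof.

## 4 Structured Bandits

In this section, $f^\star$ belongs to a known class $\mathcal F$.

### 4.1 Instantiating RandAudit

For $k\ge0$, define
$$\Phi(k)=\inf_{\gamma\ge0}\left\{T\,\mathrm{dec}_\gamma(\mathcal F)+\gamma k\right\}.$$
For $k>0$ the infimum is attained, at a point we call $\gamma(k)$. The value $\Phi(k)$ is the regret bound of E2D when it is told that the error is $k$.

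RandAudit uses the alarm count in place of $k$:
$$\gamma_s=\gamma\big(b(A_{s-1}+1)\big),\qquad a_s\sim p(\mathcal F,\gamma_s,h_s).$$

### 4.2 Regret of RandAudit for structured bandits

**Theorem 1.** For every class $\mathcal F$, every forecaster and every $f^\star\in\mathcal F$,
$$R(T)\le12\min_{\gamma\ge0}\left\{T\,\mathrm{dec}_\gamma(\mathcal F)+22\gamma(\mathrm{Est}+b)\right\}.$$

*Proof.* The function $\Phi$ is nonnegative, nondecreasing and concave. Using $\gamma(bi)$ in the definition of $\Phi(b(i-1))$ gives
$$b\,\gamma(bi)\le\Phi(bi)-\Phi(b(i-1)),\qquad i\ge1. \tag{6}$$
Let $\mathbf E_s$ denote expectation given the past and $h_s$. By (4) and Lemma 1,
$$\mathbf E_s\Delta_{f^\star}(a_s)\le\mathrm{dec}_{\gamma_s}(\mathcal F)+\frac{\gamma_s}T+5b\gamma_s\mathbf E_sI_s\le\frac{\Phi(b(A_{s-1}+1))}T+5b\gamma_s\mathbf E_sI_s .$$
The $i$th alarm occurs in a step with $\gamma_s=\gamma(bi)$. So (6) telescopes to $\sum_{s\le S}b\gamma_sI_s\le\Phi(bA_S)$. By (3) and Jensen's inequality,
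$$R(T)\le12\,\mathbf E\,\Phi(b(A_S+1))\le12\,\Phi(b\,\mathbf EA_S+b).$$
Lemma 1 gives $b\,\mathbf EA_S\le22\,\mathrm{Est}+2/T$, which completes the proof. ∎

Lemmas 3 and 4 give the following consequence.

**Corollary 1.** For a prior $P$, let $k(f)=\inf_g\{\ln(1/P(g))+T\|g-f\|_\infty^2\}$. With exponential weights, simultaneously for all $f^\star\in\mathcal F$,
$$R(T)\le C\sqrt{\Gamma(\mathcal F)\,T\,\big(k(f^\star)+\ln^2T\big)}.$$

For example, consider a generalized linear model whose features and parameter are $d\times d$ matrices of Frobenius norm at most one. Mixing the uniform priors on nets of each rank gives $k(f^\star)=\tilde O(rd)$ at rank $r$. The regret is then $\tilde O(\kappa\sqrt{rd^3T})$ with $r$ unknown. Lu et al. [2021] obtain the same dependence on $r$, $d$ and $T$ with $r$ known.

**Contexts.** Suppose an adaptive adversary chooses one of $Q$ contexts before each round, and let $\mathrm{dec}_\gamma$ be the maximum over contexts. Continue each audit whenever its context returns, and start a new step when the current context has no unfinished audit.

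If $A'$ counts the alarms observed so far, then $A_{s-1}+1\le A'+Q\le A_{s-1}+Q$. Take $\gamma_s=\gamma(b(A'+Q))$. Since $\gamma(\cdot)$ is nonincreasing, the same proof gives Theorem 1 with $Qb$ in place of $b$. For unrestricted contexts, the analogue of Corollary 1 is false [Marinov and Zimmert, 2021].

### 4.3 Connections to TS and UCB

Averaging Corollary 1 over $f^\star\sim P$ gives a Bayesian bound in terms of the entropy of $P$, as for TS. The corollary shows that this bound can be met on each function separately.

Audits also give an optimistic algorithm. We use the online-to-confidence-set conversion of Abbasi-Yadkori et al. [2012], with a measured radius:
$$Z_s^2=11b(A_{s-1}+\ln T),\qquad \mathcal C_s=\Big\{f\in\mathcal F:\sum_{r<s}(f(a_r)-h_r(a_r))^2\le Z_s^2\Big\}.$$
The arm $a_s$ maximizes $\sup_{f\in\mathcal C_s}f(a)$, and is arbitrary if $\mathcal C_s$ is empty. As in RandUCB, all arms share one random width. By Lemma 2, this width is both valid and comparable to the actual error.

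Let $d_E\ge1$ bound the eluder dimension of $\mathcal F$ at scale $1/T$, as defined in Appendix B. Let $\Delta_{\min}$ be the smallest positive gap of $f^\star$.

**Theorem 2.** For every forecaster and every $f^\star\in\mathcal F$, the optimistic variant satisfies
$$R(T)\le C\min\left\{\sqrt{d_ET(\mathrm{Est}+\ln^3T)},\ \frac{d_E(\mathrm{Est}+\ln^3T)}{\Delta_{\min}}\right\}.$$

The proof is in Appendix B.

## 5 Model Selection

Now let $\mathcal F_1\subseteq\cdots\subseteq\mathcal F_M$. Larger classes may be harder both to estimate and to explore.

Let $b\ln T\le k_1\le\cdots\le k_M$. We assume that the forecaster satisfies $\mathbf P(\mathcal E_S>k_n)\le1/T$ whenever $f^\star\in\mathcal F_n$, however the arms are chosen. Lemma 3 provides such forecasters.

Fix parameters $\gamma_1\ge\cdots\ge\gamma_M>0$ and targets $R_1\le\cdots\le R_M$ with
$$R_n\ge T\,\mathrm{dec}_{\gamma_n}(\mathcal F_n)+T/\gamma_n+\gamma_nk_n . \tag{7}$$

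### 5.1 Instantiating RandAudit

Discard the classes with $R_n>T$, for which there is nothing to prove. Round the other targets up to powers of two, and keep only the last class for each value. By nestedness, this loses a factor of at most two. After relabeling, $R_{n+1}\ge2R_n$ and $M\le\log_2T+2$.

In step $s$, let $m_s$ be the smallest $m$ with $bA_{s-1}\le46k_m$, or $M$ if there is none. For each $i\ge m_s$, with probability $R_{m_s}/(2R_i)$, draw $a_s$ from $p(\mathcal F_i,\gamma_i,h_s)$. With the remaining probability, choose a maximizer of $h_s$.

As in RandUCB, heavy exploration has a small probability. Here it only has to reveal that the current class is inadequate, after which its probability rises.

### 5.2 Regret of RandAudit for nested classes

**Theorem 3.** For every $n$ and every $f^\star\in\mathcal F_n$, we have $R(T)\le CR_n\ln T$.

The proof is in Appendix C. Apart from the term $T/\gamma_n$, the right side of (7) is the E2D bound for $\mathcal F_n$ alone. These bounds therefore hold simultaneously whenever $\gamma_n$ is nonincreasing.

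For nested generalized linear models of dimensions $d_n$, with bounded features and parameters, take $\gamma_n=\kappa\sqrt T$. This gives regret $\tilde O(\kappa d_n\sqrt T)$ with the dimension unknown.

The theorem also gives an oracle inequality that needs no realizability.

**Corollary 2.** Let $P$ be a prior on a countable class $\mathcal F$, and let $\Gamma=\Gamma(\mathcal F)$. One algorithm satisfies, for every function $f^\star$ and every $g\in\mathcal F$,
$$R(T)\le C\ln T\left(\sqrt{\Gamma T\big(\ln(1/P(g))+\ln^3T\big)}+\sqrt\Gamma\,T\|g-f^\star\|_\infty\right).$$

*Proof.* For $n\le\lceil\log_2T\rceil$, let $\mathcal F_n$ consist of all $f$ such that $\ln(1/P(g))+T\|g-f\|_\infty^2\le2^n$ for some $g\in\mathcal F$. For larger values of this quantity, the claim is trivial.

Put $\varepsilon^2=2^n/T$. For such $f$ and $g$, we have $\Delta_f\le\Delta_g+2\varepsilon$ and $(f-h)^2\ge(g-h)^2/2-\varepsilon^2$. Hence
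$$\mathrm{dec}_\gamma(\mathcal F_n)\le6\Gamma/\gamma+2\varepsilon+\gamma\varepsilon^2 .$$
By Lemma 3, we may take $k_n=C(2^n+\ln^3T)$. Apply Theorem 3 with $\gamma_n=\sqrt{\Gamma T/k_n}$ and $R_n=C\sqrt{\Gamma Tk_n}$. ∎

### 5.3 The optimal trade-off

The following lower bound is proved in Appendix D.

**Theorem 4.** Let $B\ge2$ and $H\ge1$ be integers, and let $T^{-1/2}\le\varepsilon\le1/30$. There are classes $\mathcal G_0\subset\mathcal G_1$ with
$$|\mathcal G_1|=2B^H,\qquad\Gamma(\mathcal G_0)=1,\qquad\Gamma(\mathcal G_1)\le18(B+1),$$
and the following property. With Bernoulli rewards, every algorithm has regret at least $BH/(22400\,\varepsilon)$ on some function in $\mathcal G_0$, or at least $\varepsilon T/9$ on some function in $\mathcal G_1$.

We can now determine the trade-off. Let $T\ge900$, and take nondecreasing sequences with $k_n\ge\ln^3T$, $54\le\Gamma_n\le T$ and $0<R_n\le T/300$. Call a nested family *admissible* if $\ln|\mathcal F_n|\le k_n$ and $\Gamma(\mathcal F_n)\le\Gamma_n$ for all $n$.

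**Theorem 5.**

(a) Suppose that $R_mR_n\ge k_m\Gamma_nT$ for all $m\le n$. Then for every admissible family, RandAudit has regret at most $CR_n\ln T$ on $\mathcal F_n$, for all $n$.

(b) Suppose that for every admissible family, some algorithm has regret at most $R_n$ on $\mathcal F_n$, for all $n$. Then $R_mR_n\ge k_m\Gamma_nT/(C\ln\Gamma_n)$ for all $m\le n$.

*Proof.* (a) List the functions class by class, and give the $i$th one prior mass proportional to $1/(i(i+1))$. Lemma 3 bounds the error on $\mathcal F_n$ by $Ck_n$, and we may take $Ck_1\ge b\ln T$.

Set $\gamma_n=\min_{m\le n}R_m/k_m$. This sequence is nonincreasing, with $\gamma_nk_n\le R_n$ and $\Gamma_nT/\gamma_n\le R_n$. By Lemma 4, (7) holds for a constant multiple of the targets. Apply Theorem 3.

(b) Fix $m\le n$, and use Theorem 4 with
$$B=\lfloor\Gamma_n/18\rfloor-1,\qquad H=\lfloor k_m/\ln(2B)\rfloor,\qquad\varepsilon=\max\{T^{-1/2},10R_n/T\}.$$
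Then $\ln|\mathcal G_1|\le k_m$ and $BH\ge k_m\Gamma_n/(108\ln\Gamma_n)$.

Let $\mathcal F_i$ be a fixed singleton in $\mathcal G_0$ for $i<m$. Let it be $\mathcal G_0$ for $m\le i<n$, and $\mathcal G_1$ for $i\ge n$. This family is admissible.

Since $\varepsilon T/9>R_n$, we must have $R_m\ge BH/(22400\,\varepsilon)$. If $\varepsilon=10R_n/T$, this is the claim. Otherwise $R_mR_n\ge R_m^2\ge BHT/C$. ∎

Two cases are worth noting, both up to logarithmic factors.

- The targets $R_n=(k_n+\Gamma_n)\sqrt T$ are always attainable. Corralling with $\lambda=1$ gives $k_n\Gamma_n\sqrt T$.
- The known-class rates $\sqrt{k_n\Gamma_nT}$ can be guaranteed simultaneously exactly when $k_n/\Gamma_n$ is nondecreasing.

### 5.4 One favored function

Theorem 5 is sharp in the worst case over families. For a single favored function $h\in\mathcal F$, we can give the answer for each class separately. In this subsection, rewards are Bernoulli and the functions in $\mathcal F$ take values in $[1/4,3/4]$.

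Let $V(h,R)$ be the minimum of $\sum_{t\le T}\Delta_h(p_t)$ over distributions $p_1,\dots,p_T$ such that, for all $f\in\mathcal F$ and $t\le T$,
$$t(\max f-\max h)\ge40R\quad\Longrightarrow\quad\sum_{r\le t}\mathbf E_{p_r}(f-h)^2\ge\tfrac14 . \tag{8}$$
This linear program is a finite-horizon relative of the program of Graves and Lai [1997].

**Theorem 6.** Let $R\ge\sqrt T$, and suppose some algorithm has regret at most $R$ on all of $\mathcal F$.

(a) Every such algorithm has regret at least $V(h,R)$ on $h$.

(b) Some algorithm has regret at most $C(V(h,R)\ln^3T+1)$ on $h$, and at most $CR\ln^3T$ on all of $\mathcal F$.

Neither bound involves the size or covering number of $\mathcal F$. The proof is in Appendix E.

## 6 Conclusion

One extra pull per step, on average, makes the error of any forecaster observable. Exploration can then follow the actual error, and the worst-case price of model selection is given by (2).

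Two questions remain open. One is whether the additive $\ln^2T$ in Theorem 1 can be removed. The other is whether Theorem 6 extends from one favored function to an arbitrary favored subclass.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.
- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- A. Cutkosky, C. Dann, A. Das, Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. arXiv:2203.04274, 2022.
- W. Dabney, G. Ostrovski, A. Barreto. Temporally-extended ε-greedy exploration. ICLR, 2021.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
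- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, A. Krishnamurthy, H. Luo. Open problem: Model selection for contextual bandits. COLT, 2020.
- O. Goldreich. On multiple input problems in property testing. RANDOM, 2014.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.
- T. Jin, K. Jang, N. Cesa-Bianchi. Sparsity-agnostic linear bandits with adaptive adversaries. arXiv:2406.01192, 2024.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- C.-Y. Liu, L. Li. On the prior sensitivity of Thompson sampling. ALT, 2016.
- Y. Lu, A. Meisami, A. Tewari. Low-rank generalized linear bandit problems. AISTATS, 2021.
- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
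- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- S. Vaswani, A. Mehrabian, A. Durand, B. Kveton. Old dog learns new tricks: Randomized UCB for bandit problems. AISTATS, 2020.
- Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.

## A Proofs for the Meta-Algorithm

**Proof of Lemma 2.** A Bernoulli variable $I$ with mean $\pi$ satisfies $\mathbf E\exp(-I)\le\exp(-\pi/2)$ and $\mathbf E\exp(I)\le\exp(2\pi)$. Put $\Pi_s=\sum_{r\le s}\pi_r$. Then $\exp(\Pi_s/2-A_s)$ and $\exp(A_s-2\Pi_s)$, stopped at $S$, are supermartingales.

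By Ville's inequality, with probability at least $1-2/T$, for all $s\le S$,
$$\Pi_s\le2(A_s+\ln T)\qquad\text{and}\qquad A_s\le2\Pi_s+\ln T .$$
Lemma 1 gives $\mathcal E_s\le5b\Pi_s+1$ and $b\Pi_s\le22\,\mathcal E_s+2/T$. Substituting proves both claims. ∎

**Proof of Lemma 3.** This is the standard analysis of exponential weights. For $y\in[0,1]$, the map $x\mapsto\exp(-(x-y)^2/2)$ is concave on $[0,1]$. So step $s$ multiplies the total weight by at most $\exp(-(h_s(a_s)-Y_s)^2/2)$. Comparing the total weight with the weight of $g$ gives
$$\sum_{s\le S}\left[(h_s(a_s)-Y_s)^2-(g(a_s)-Y_s)^2\right]\le2\ln(1/P(g)).$$
Write $u_s=f^\star(a_s)-g(a_s)$ and $\eta_s=Y_s-f^\star(a_s)$. The inequality becomes
$$\mathcal E_S\le2\ln(1/P(g))+\sum_{s\le S}u_s^2+2\sum_{s\le S}(u_s-e_s)\eta_s .$$
The last sum has mean zero, which proves the first claim.

By Hoeffding's lemma and Ville's inequality, with probability at least $1-1/T$,
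$$\sum_{s\le S}(u_s-e_s)\eta_s\le\tfrac18\sum_{s\le S}(u_s-e_s)^2+\ln T\le\tfrac14\sum_{s\le S}(u_s^2+e_s^2)+\ln T .$$
Rearranging proves the second claim. ∎

**Proof of Lemma 4.** Fix $h$, and write $\Gamma=\Gamma(\mathcal F)$. By the minimax theorem, it suffices to respond to each finitely supported prior $(1-\alpha)\delta_h+\alpha\nu$, where $\nu$ is a prior on $\mathcal F$. Let $u=\mathbf E_\nu\max f-\max h$.

Since $x-\gamma x^2\le1/(4\gamma)$, a maximizer of $h$ has expected objective at most $\alpha u+1/(4\gamma)$ in (4). This is at most $3\Gamma/\gamma$ if $\alpha u\le(\Gamma+1)/\gamma$.

Otherwise $u>0$, and we take $p$ from (5). Let $\bar f=\mathbf E_\nu f$, and define
$$r=\mathbf E_\nu\Delta_f(p),\qquad v=\mathbf E_p\mathrm{Var}_\nu f,\qquad z=|\mathbf E_p(\bar f-h)|,\qquad\rho=r+z .$$
We have $u+\Delta_h(p)=\mathbf E_\nu\max f-\mathbf E_ph\le\rho$. So $u$, $r$ and $\Delta_h(p)$ are all at most $\rho$. By (5) and Cauchy–Schwarz,
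$$\rho^2\le(\Gamma+1)(v+z^2)\le(\Gamma+1)\,\mathbf E_\nu\mathbf E_p(f-h)^2 .$$
The expected objective of $p$ is therefore at most $\rho-\alpha\gamma\rho^2/(\Gamma+1)$. This is negative, because $\alpha\rho\ge\alpha u>(\Gamma+1)/\gamma$. ∎

**Linear and generalized linear classes.** Let $\theta\sim\nu$ have mean $\bar\theta$ and optimal feature vector $x_\theta$. Let $p$ be the law of the optimal arm, and let $W=\mathbf E\,x_\theta x_\theta^\top$, with pseudoinverse $W^+$. The expected gap of $p$ is $\mathbf E\langle x_\theta,\theta-\bar\theta\rangle$. By Cauchy–Schwarz, its square is at most
$$\mathbf E\|x_\theta\|_{W^+}^2\cdot\mathbf E\|\theta-\bar\theta\|_W^2\le d\;\mathbf E_p\mathrm{Var}_\nu f .$$
A link function with slope in $[1/\kappa,1]$ does not increase gaps, and it divides variances by at most $\kappa^2$.

## B Regret Bound for the Optimistic Variant

The eluder dimension at scale $1/T$ is the greatest length of a sequence of arms with the following property, for some $\varepsilon\ge1/T$. For each arm $a$ in the sequence, there are $f,f'\in\mathcal F$ with $f(a)-f'(a)>\varepsilon$ whose squared differences on the earlier arms sum to at most $\varepsilon^2$.

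**Proof of Theorem 2.** Work on the event of Lemma 2. Its complement adds at most $4$ to the right side of (3). On this event, $f^\star\in\mathcal C_s$ for all $s\le S$, and
$$Z_s^2\le\beta:=11(44\,\mathcal E_S+3b\ln T).$$

We follow the counting argument of Russo and Van Roy [2013]. Fix $\varepsilon\in[1/T,1]$, and let $N(\varepsilon)$ count the steps with $\Delta_{f^\star}(a_s)>\varepsilon$. In each such step, optimism provides $f\in\mathcal C_s$ with $f(a_s)-f^\star(a_s)>\varepsilon$. By the triangle inequality,
$$\sum_{r<s}(f(a_r)-f^\star(a_r))^2\le4\beta .$$

Distribute these steps, in order, among $\lfloor4\beta/\varepsilon^2\rfloor+1$ lists. When step $s$ arrives, the squared differences of $f$ and $f^\star$ on some list sum to at most $\varepsilon^2$. Append $a_s$ to that list. No list can be longer than $d_E$, so $N(\varepsilon)\le5\beta d_E/\varepsilon^2$.

Integrating over $\varepsilon$, for any $\varepsilon_0\ge1/T$,
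$$\sum_{s\le S}\Delta_{f^\star}(a_s)\le\varepsilon_0\,\#\{s\le S:\Delta_{f^\star}(a_s)>0\}+5\beta d_E/\varepsilon_0 .$$
The choice $\varepsilon_0=\sqrt{5\beta d_E/T}$ gives the bound $2\sqrt{5\beta d_ET}$. If $\Delta_{\min}\ge2/T$, the choice $\varepsilon_0=\Delta_{\min}/2$ gives $20\beta d_E/\Delta_{\min}$. For smaller $\Delta_{\min}$, this second bound exceeds $T$ and is trivial.

Finally, $\mathbf E\beta\le C(\mathrm{Est}+\ln^3T)$. Jensen's inequality and (3) complete the proof. ∎

## C Regret Bound for Nested Classes

**Proof of Theorem 3.** Let $f^\star\in\mathcal F_n$, after the relabeling in Section 5.1. Call a step $s\le S$ *regular* if $bA_{s-1}\le46k_n$. This is determined before the step.

By Lemma 2 and the assumption on the forecaster, with probability at least $1-3/T$,
$$bA_S\le44k_n+2b\ln T\le46k_n .$$
So the irregular steps have total expected gap at most $3$.

Consider a regular step, and let $m=m_s$. Then $m\le n$ and $bA_{s-1}\le46k_m$. Write $h=h_s$, $e=f^\star-h$ and $p_i=p(\mathcal F_i,\gamma_i,h)$, and let $p$ be the law of $a_s$. We bound the three terms in
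$$\Delta_{f^\star}(p)=(\max f^\star-\max h)+\Delta_h(p)-\mathbf E_pe .$$

For the first term, (4) and the inequality $|x|\le\gamma_nx^2+1/(4\gamma_n)$ give
$$\max f^\star-\max h\le\Delta_{f^\star}(p_n)+\mathbf E_{p_n}e\le\mathrm{dec}_{\gamma_n}(\mathcal F_n)+\frac1{4\gamma_n}+2\gamma_n\mathbf E_{p_n}e^2 .$$
For the second, taking $f=h$ in (4) gives $\Delta_h(p_i)\le R_i/T$. Hence $\Delta_h(p)\le MR_m/(2T)$. The third term is at most $1/(4\gamma_n)+\gamma_n\mathbf E_pe^2$.

The sampling probabilities give $\mathbf E_{p_n}e^2\le(2R_n/R_m)\mathbf E_pe^2$. Also, $\gamma_n\le\gamma_m\le R_m/k_m$ by (7). Adding the three bounds and applying Lemma 1,
$$\Delta_{f^\star}(p)\le\frac{(M+1)R_n}T+\frac{5R_n}{k_m}\mathbf E_pe^2\le\frac{(M+6)R_n}T+\frac{25bR_n}{k_m}\mathbf E_sI_s .$$

For each $m$, the regular steps with $m_s=m$ contain at most $46k_m/b+1\le47k_m/b$ alarms. The regular steps therefore have total expected gap at most $(M+6)R_n+1175MR_n$. Since $M\le\log_2T+2$, the claim follows from (3). ∎

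## D The Lower Bound

**Proof of Theorem 4.** We use a hidden path in a tree, a familiar construction in query learning.

*The classes.* Take a complete $B$-ary tree of depth $H$, and give each leaf $v$ one further child $v^+$, its *prize*. The arms are all the nodes, including the prizes. For an original leaf $v$ and $\sigma\in\{0,1\}$, let
$$f_{v,\sigma}(a)=\begin{cases}\frac12+\varepsilon&\text{if $a$ is on the path from the root to $v$,}\\ \frac12+2\varepsilon\sigma&\text{if }a=v^+,\\ \frac12&\text{otherwise.}\end{cases}$$
Let $\mathcal G_1$ contain all these functions, and let $\mathcal G_0$ contain those with $\sigma=0$. The root is optimal throughout $\mathcal G_0$, so $\Gamma(\mathcal G_0)=1$.

*The information ratio.* Fix a prior on $\mathcal G_1$. Call an arm *raised* if its mean exceeds $1/2$, and let $w(a)$ be the probability that $a$ is raised. Choose an arm $u$ with $w(u)\ge1/2$ whose children all have $w<1/2$. One exists because the root has $w=1$.

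Suppose $u$ is a prize. Its expected gap is at most $2\varepsilon(1-w(u))$, and its variance is $4\varepsilon^2w(u)(1-w(u))$. So pulling $u$ satisfies (5) with ratio $1$.

Otherwise, let $\alpha=\mathbf P(\sigma=1)$. When $\sigma=1$, either $u$ is not raised or one of its children is. Hence
$$\alpha\le1-w(u)+\sum_{c\text{ child of }u}w(c).$$
It follows that the variances of $u$ and its children sum to at least $\alpha\varepsilon^2/2$.

With probability $\alpha$, pull one of these at most $B+1$ arms uniformly at random. Otherwise pull the root. The expected gap is at most $3\alpha\varepsilon$, and the expected variance is at least $\alpha^2\varepsilon^2/(2(B+1))$. Thus $\Gamma(\mathcal G_1)\le18(B+1)$.

*Change of measure.* Let $n=\lfloor1/(700\varepsilon^2)\rfloor$, so that $1/(1400\varepsilon^2)\le n\le T/700$. For means in $[1/4,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le\frac{16}3(x-y)^2$.

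Suppose two functions differ only on a set $U$ of arms, and by at most $\delta$. Stop the run at the $n$th pull in $U$ or at time $T$, whichever comes first. By the chain rule and Pinsker's inequality, the probabilities of any event determined by then differ by at most
$$\sqrt{8n\delta^2/3}\le\delta/(16\varepsilon). \tag{9}$$

*The two cases.* Draw $v$ uniformly, and let $\mathbf P_\sigma$ be the joint law of $v$ and the run under $f_{v,\sigma}$. Let $F$ be the event that $v^+$ is pulled at least $n$ times.

Suppose first that $\mathbf P_0(F)\le3/4$. Apply (9) for each $v$, with $U=\{v^+\}$ and $\delta=2\varepsilon$. This gives $\mathbf P_1(F)\le7/8$. Under $f_{v,1}$, every other arm has gap at least $\varepsilon$. The average regret is therefore at least $\varepsilon(T-n)/8\ge\varepsilon T/9$.

Now suppose that $\mathbf P_0(F)>3/4$. Let $v_0,\dots,v_H$ be the path to $v$, and fix $j<H$. The descendants of $v_j$ form $B$ branches, one for each child. Call the branch containing $v_{j+1}$ *true*, and the others *false*. Let $L_j$ be the event that the true branch is among the first $\lfloor B/2\rfloor$ branches to receive $n$ pulls.

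Consider the function that raises only $v_0,\dots,v_j$. Under it, given $v_j$, the run is independent of $v_{j+1}$. So $L_j$ has probability at most $1/2$. This function differs from $f_{v,0}$ only on the true branch, and by at most $\varepsilon$. By (9), $\mathbf P_0(L_j)\le9/16$.

The event $F\setminus L_j$ thus has probability at least $3/16$. On it, the true branch receives $n$ pulls, but only after $\lfloor B/2\rfloor\ge B/3$ false branches have done so. Arms in false branches have gap $\varepsilon$, and the false branches for different $j$ are disjoint. The average regret on $\mathcal G_0$ is therefore at least
$$H\cdot\frac3{16}\cdot\frac B3\cdot n\varepsilon\ge\frac{BH}{22400\,\varepsilon}.\qquad∎$$

## E The Trade-off for One Favored Function

**Proof of Theorem 6(a).** Let $p_t$ be the law of the algorithm's $t$th arm under $h$. Its regret on $h$ equals $\sum_t\Delta_h(p_t)$, so it suffices to verify (8).

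Let $g=\max f-\max h$, and suppose that $tg\ge40R$. Then $tg^2\ge1600$, because $R^2\ge T\ge t$. Let $F$ be the event that the first $t$ rewards sum to at least $t\max h+tg/2$. By the Azuma–Hoeffding inequality, $\mathbf P_h(F)\le\exp(-tg^2/2)$.

Under $f$, the event $F$ can fail only if the gaps sum to more than $tg/4\ge10R$, or the noise sums to less than $-tg/4$. By Markov's inequality and Azuma–Hoeffding,
$$\mathbf P_f(F)\ge0.9-\exp(-tg^2/8).$$
The two probabilities differ by at least $0.89$. Pinsker's inequality and the chain rule give
$$\frac{16}3\sum_{r\le t}\mathbf E_{p_r}(f-h)^2\ge2(0.89)^2,$$
which implies (8). In particular, the program is feasible and $V:=V(h,R)\le R$. ∎

**Proof of Theorem 6(b).** Let $(p_t)$ solve the program, and set $L=\lceil20b\ln T\rceil+4$. Run RandAudit with $h_s=h$ and $a_s\sim p_{\lceil s/L\rceil}$. After the first alarm, switch to a fresh copy of an algorithm with regret at most $R$ on $\mathcal F$. Here $S$ counts only the steps begun before the switch.

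Under $h$, Lemma 1 bounds the probability of a switch by $2/T$. By (3), the regret is at most $2LV+2$.

Under any $f\in\mathcal F$, the regret after the switch is at most $R$. Before it, with $g=\max f-\max h$,
$$\Delta_f(a_s)=g+\Delta_h(a_s)-e_s .$$
The middle terms sum to at most $LV$ in expectation. There is at most one alarm, so Lemma 1 gives $\mathbf E[\mathcal E_S]\le5b+1$. Hence $\mathbf E\sum_{s\le S}|e_s|\le\sqrt{6bT}$.

It remains to bound $g\,\mathbf ES$. If $Tg<40R$, this is at most $40R$. Otherwise, let $t_0=\lceil40R/g\rceil\le T$. We claim that $\mathbf P(S>Lt_0)\le1/T$.

This is immediate if $Lt_0\ge T$. If not, imagine running the first $Lt_0$ steps without stopping. They are independent. By (8) and Lemma 1, their alarm probabilities sum to at least $(L/4-1)/(5b)\ge\ln T$. So the probability of no alarm is at most $1/T$, as claimed.

Consequently, $g\,\mathbf ES\le L(40R+1)+1$. Adding the terms and using (3), $V\le R$ and $\sqrt T\le R$ gives regret at most $CR\ln^3T$. ∎
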